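\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{question}{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\BB}{\mathrm{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cost}{cost}

\title{Transfer of approximation rates by an explicit coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of the theorem of Hamm and Khurana that, for densities bounded away from zero on a bounded Lipschitz domain, approximation rates in $\LL_p$ imply the same rates in the Wasserstein-$p$ distance. The proof writes down one coupling, which shifts mass a short distance along a family of paths, and estimates its cost by Tonelli's theorem. It uses no divergence equation, dynamic formulation, duality, or Poincar\'e inequality. It covers every $p$ and every dimension, applies to John domains, and gives an explicit constant.
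\end{abstract}

\maketitle

\section{Introduction}

Classical approximation theory supplies error bounds in $\LL_p$ for polynomials, splines, kernels, and many other schemes. When the target is a probability density, one would like to read these as bounds in the Wasserstein distance $\W_p$. For nonempty subsets $\mc F,\mc A$ of a space with metric $\mathsf d$, the local and global errors of approximation from $\mc A$ are
\[
\dist(f,\mc A)_{\mathsf d}:=\inf_{g\in\mc A}\mathsf d(f,g),
\qquad
\mc E(\mc F,\mc A)_{\mathsf d}:=\sup_{f\in\mc F}\dist(f,\mc A)_{\mathsf d}.
\]
For a set $\mc F$ of densities, put $\mc M_{\mc F}:=\{f\dd x:f\in\mc F\}$.

\subsection{Approximation of measures with densities bounded below}

The main theorem of Hamm and Khurana \cite[Theorem 3.4]{HK} says that, for $p\in(1,\infty)$ and densities bounded below by $m>0$ on a bounded Lipschitz domain, both errors in $\W_p$ are at most a constant times the corresponding errors in $\LL_p$. They also observe that the constant is of order $m^{\frac1p-1}$ and that John domains are allowed. Their proof solves a divergence equation by Bogovskii's theorem, which rests on singular integral estimates, and then applies the Benamou--Brenier formulation of optimal transport. The statement, however, involves no derivatives.

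\begin{question}\label{Q:Direct}
Can the transfer theorem be proved directly from the definition of $\W_p$?
\end{question}

The purpose of this paper is to give such a proof, with no loss of generality.

\begin{theorem}[Informal statement of Theorem \ref{THM:Transfer}]
Let $p\in[1,\infty)$, let $\Omega\subset\R^d$ be a bounded Lipschitz or John domain, and let $\mc F,\mc A\subset\LL_p(\Omega)$ be sets of densities bounded below by $m>0$. Then for all $f\in\mc F$,
\[
\dist(f\dd x,\mc M_{\mc A})_{\W_p}\le C\dist(f,\mc A)_{\LL_p}
\quad\text{and}\quad
\mc E(\mc M_{\mc F},\mc M_{\mc A})_{\W_p}\le C\,\mc E(\mc F,\mc A)_{\LL_p},
\]
with an explicit constant $C=C_{\Omega,d,p}\,m^{\frac1p-1}$.
\end{theorem}

The idea is as follows. Carrying a small mass $u$ from one end of a unit segment to the other costs $u$. If the segment already holds a uniform unit mass, we can instead shift everything forward by $u$. The net effect is the same, and the cost is at most $u^p$. We therefore join each point $x$ to a fixed ball by a bundle of paths, and shift along them in proportion to $f(x)-g(x)$. What enters the ball equals what leaves it, since $f$ and $g$ have equal mass. The lower bound $m$ supplies the mass that lies on the paths.

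\subsection{Prior Work}

The shortest earlier route known to us has two steps. The first bounds $\W_p$ by a negative Sobolev norm of $f-g$. This is done through the dynamic formulation \cite{BB}, as in Peyre \cite{Peyre} for $p=2$ (see \cite[Proposition 2.1]{GKNR} for general $p$), or through Kantorovich duality and the Hamilton--Jacobi equation, as in Ledoux \cite{Ledoux}. The second step bounds that norm by $\|f-g\|_{\LL_p}$. Goldman and Trevisan do this by PDE estimates on rectangles \cite[Lemma 3.4]{GT1}, and by the Sobolev embedding on Lipschitz domains for $p>d/(d-1)$ \cite[Lemma 2.3]{GT2}. The Poincar\'e inequality on $\Omega$ does the same for every $p\in(1,\infty)$. Thus Bogovskii's theorem could already be avoided. For related results, see Liu \cite{Liu} on the Poincar\'e inequality and $\W_2$, and Niles-Weed and Berthet \cite{NWB} on Besov norms.

Each of these two steps calls on a substantial theorem. In our proof, a shift of an interval (Lemma \ref{LEM:Shift}) takes the place of the first, and a comparison of the volumes of two balls, \eqref{EQN:Overlap}, takes the place of the second. We do not recover the intermediate negative Sobolev bound, which the transfer theorem does not need.

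The closest argument by couplings is that of Garc\'ia Trillos and Slep\v cev \cite[Theorem 1.2]{GTS}, who treat $p=\infty$ for densities bounded above and below on a Lipschitz domain. They use a dyadic construction on the cube, an induction over a special partition, and a bi-Lipschitz reduction to smooth domains. We need none of these, but like them we leave common mass in place and treat large perturbations by a trivial bound.

Our ingredients have familiar sources. Lemma \ref{LEM:Shift} is the monotone, or ``book shifting,'' coupling on the line \cite[Chapter 2]{Santambrogio}, carried onto a path. Averaging over paths that end in a ball underlies Bogovskii's formula \cite{Bogovskii}, and bundles of the form $\gamma_x(t)+tz$ were used by Acosta, Dur\'an, and Muschietti \cite{ADM} to extend that formula to John domains; see also \cite{DMRT}. Bounding the overlap of a family of paths is a standard way to prove Poincar\'e inequalities, as in \cite{DS}. Our contribution is to assemble these into a single coupling, which we have not seen in the literature.

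\subsection{Outline}

Section \ref{SEC:Background} fixes notation and constructs the paths. Section \ref{SEC:Main} proves the theorem and records two extensions, and Section \ref{SEC:Conclusion} concludes. Appendix \ref{APP:John} settles a measurability point that arises only for non-Lipschitz domains.

\section{Background}\label{SEC:Background}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $\BB(x,r)$ for an open ball, and $\BB_r:=\BB(0,r)$. We set $u_\pm:=\max\{\pm u,0\}$ and $\frac1{p'}:=1-\frac1p$. A \emph{density} on $\Omega$ is a Borel function $\Omega\to[0,\infty)$ with integral $1$.

A \emph{domain} is a nonempty connected open set (see Remark \ref{REM:Connected}). A bounded domain $\Omega$ is \emph{Lipschitz} if each boundary point is the origin of orthonormal coordinates $v=(v',v_d)$ in which
\begin{equation}\label{EQN:Chart}
\Omega\cap\BB_R=\{v\in\BB_R:v_d>\varphi(v')\}
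\end{equation}
for some $R>0$ and some Lipschitz $\varphi:\R^{d-1}\to\R$. For $d=1$, these are the bounded open intervals.

\subsection{Optimal Transport}

For a finite measure $\pi$ on $\Omega\times\Omega$, let $\cost_p(\pi):=\int|x-y|^p\dd\pi(x,y)$. By definition, $\W_p(\mu,\nu)^p$ is the infimum of $\cost_p(\pi)$ over all couplings, that is, over all $\pi$ with marginals $\mu$ and $\nu$.

Given densities $f,g$ on a bounded set $\Omega$, we always write
\[
h:=f-g,\qquad a:=\int_\Omega h_+=\int_\Omega h_-=\tfrac12\|h\|_{\LL_1(\Omega)}.
\]
Suppose that $\pi$ has marginals
\begin{equation}\label{EQN:Marginals}
(h_++\sigma)\dd x\quad\text{and}\quad(h_-+\sigma)\dd x,
\qquad\text{where } 0\le\sigma\le\min\{f,g\}\text{ a.e.}
\end{equation}
Placing the remaining mass $(\min\{f,g\}-\sigma)\dd x$ on the diagonal completes $\pi$ to a coupling of $f\dd x$ and $g\dd x$ at no cost. Hence \eqref{EQN:Marginals} implies $\W_p(f\dd x,g\dd x)^p\le\cost_p(\pi)$. For example, $\sigma=0$ and $\pi=a^{-1}h_+(x)h_-(y)\dd x\dd y$ (or $\pi=0$ if $a=0$) give the usual total variation bound
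\begin{equation}\label{EQN:TV}
\W_p(f\dd x,g\dd x)^p\le\diam(\Omega)^p\,a.
\end{equation}
For $p=1$, this already transfers rates on any bounded $\Omega$, with no lower bound on the densities.

\subsection{Paths in Lipschitz and John domains}

\begin{definition}\label{DEF:John}
A family of \emph{John paths} in a bounded domain $\Omega$, with center $x_0$ and constants $\ell,r>0$, consists of $\ell$-Lipschitz maps $\gamma_x:[0,1]\to\Omega$, one for each $x\in\Omega$, such that
\[
\gamma_x(0)=x,\qquad\gamma_x(1)=x_0,\qquad
\BB(\gamma_x(t),rt)\subset\Omega\quad\text{for }0<t\le1.
\]
The family is \emph{Borel} if $(x,t)\mapsto\gamma_x(t)$ is a Borel map.
\end{definition}

A bounded \emph{John domain} is one that has a family of John paths. This is the usual notion \cite{MS}, with the paths parametrized on $[0,1]$. The family can always be taken Borel (Lemma \ref{LEM:Borel}). For Lipschitz domains we construct one directly.

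\begin{lemma}\label{LEM:Paths}
Every bounded Lipschitz domain has a Borel family of John paths.
\end{lemma}

\begin{proof}
For each $\xi\in\overline\Omega$ there are $b\in\Omega$ and $\eps>0$ such that every segment from $\Omega\cap\BB(\xi,\eps)$ to $\BB(b,\eps)$ lies in $\Omega$. For $\xi\in\Omega$, take $b=\xi$ and $\eps$ small. For $\xi\in\partial\Omega$, use \eqref{EQN:Chart}, and take $b=(0,R/2)$ and $\eps<R/2$ so small that $\BB(b,2\eps)$ lies in the cone $\{v_d>\operatorname{Lip}(\varphi)|v'|\}$. The segments then stay in $\BB_R$ and point into this cone, so $v_d-\varphi(v')$ increases along them and remains positive.

Cover $\overline\Omega$ by finitely many of these balls $\BB(\xi_j,\eps_j)$. Fix $x_0\in\Omega$, and join each $b_j$ to $x_0$ by a polygonal path $P_j$ in $\Omega$. Let $r>0$ be smaller than every $\eps_j$ and every $\dist(P_j,\Omega^c)$. Given $x\in\Omega$, take the first $j$ with $x\in\BB(\xi_j,\eps_j)$. Let $\gamma_x$ traverse $[x,b_j]$ during $[0,\frac12]$ and $P_j$ during $[\frac12,1]$, each at constant speed. This family is Borel and uniformly Lipschitz. For $0<t\le\frac12$ we have
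\[
\BB(\gamma_x(t),rt)=(1-2t)x+2t\,\BB(b_j,r/2)\subset\Omega,
\]
and for $t\ge\frac12$ the ball lies in $\Omega$ because $r<\dist(P_j,\Omega^c)$.
\end{proof}

\section{Global approximation rates}\label{SEC:Main}

We first shift mass along one path, and then average over paths to answer Question \ref{Q:Direct}.

\subsection{Main Technical Lemma}

Extend a path $\gamma:[0,1]\to\Omega$ to $\R$ by making it constant on $(-\infty,0]$ and on $[1,\infty)$. Let $\lambda_\gamma$ be the image under $\gamma$ of Lebesgue measure on $[0,1]$. For $u\in\R$, let $\pi_{\gamma,u}$ be the image of Lebesgue measure on $[0,1+|u|]$ under
\[
s\longmapsto\bigl(\gamma(s-u_+),\,\gamma(s-u_-)\bigr).
\]

\begin{lemma}\label{LEM:Shift}
Let $\gamma$ be $L$-Lipschitz and $p\in[1,\infty)$. Then $\pi_{\gamma,u}$ has marginals
\[
u_+\delta_{\gamma(0)}+\lambda_\gamma+u_-\delta_{\gamma(1)}
\quad\text{and}\quad
u_-\delta_{\gamma(0)}+\lambda_\gamma+u_+\delta_{\gamma(1)},
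\]
and $\cost_p(\pi_{\gamma,u})\le(L|u|)^p$.
\end{lemma}

\begin{proof}
The arguments $s-u_+$ and $s-u_-$ run over $[-u_+,1+u_-]$ and $[-u_-,1+u_+]$, which gives the marginals. The displacement at $s$ is
\[
D(s):=|\gamma(s)-\gamma(s-|u|)|\le L\int_0^{|u|}\one_{[0,1]}(s-t)\dd t.
\]
Thus $D\le L|u|$ and $\int_\R D\le L|u|$, whence $\int_\R D^p\le(L|u|)^p$.
\end{proof}

\subsection{Transfer of approximation rates}

\begin{theorem}\label{THM:Transfer}
Let $p\in[1,\infty)$, $d\ge1$, and $m>0$. Let $\Omega\subset\R^d$ be a bounded Lipschitz domain or, more generally, a bounded John domain. Let $\ell,r$ be the constants of a Borel family of John paths in $\Omega$, and set
\[
L:=\ell+r,\qquad K:=(L/r)^d,\qquad C:=L\,(2K/m)^{\frac1{p'}}.
\]
Then any densities $f,g\in\LL_p(\Omega)$ with $f,g\ge m$ a.e.\ satisfy
\begin{equation}\label{EQN:Main}
\W_p(f\dd x,g\dd x)\le C\|f-g\|_{\LL_p(\Omega)}.
\end{equation}
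Consequently, if $\mc F,\mc A$ are nonempty sets of such densities, then for all $f\in\mc F$,
\[
\dist(f\dd x,\mc M_{\mc A})_{\W_p}\le C\dist(f,\mc A)_{\LL_p}
\quad\text{and}\quad
\mc E(\mc M_{\mc F},\mc M_{\mc A})_{\W_p}\le C\,\mc E(\mc F,\mc A)_{\LL_p}.
\]
\end{theorem}

\begin{proof}
Put $w:=m/(2K)$, so that $C^p=L^pw^{1-p}$. Since $\Omega\subset\BB(x_0,L)$, we have $\diam(\Omega)\le2L$ and $|\Omega|\le K|\BB_r|$. If $a>w|\Omega|$, then \eqref{EQN:TV} and H\"older's inequality give
\[
\W_p(f\dd x,g\dd x)^p\le(2L)^pa
=L^pa^{1-p}\|h\|_{\LL_1(\Omega)}^p
\le L^pw^{1-p}\|h\|_{\LL_p(\Omega)}^p.
\]

Now let $a\le w|\Omega|$. For $x\in\Omega$ and $z\in\BB_r$, the path $\gamma_{x,z}(t):=\gamma_x(t)+tz$, $t\in[0,1]$, is $L$-Lipschitz, stays in $\Omega$, and joins $x$ to $x_0+z$. Define
\begin{equation}\label{EQN:Coupling}
\pi:=\frac{w}{|\BB_r|}\int_\Omega\int_{\BB_r}\pi_{\gamma_{x,z},\,h(x)/w}\dd z\dd x.
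\end{equation}
This is the image of a finite measure in the variables $(x,z,s)$ under a Borel map. By Lemma \ref{LEM:Shift},
\[
\cost_p(\pi)\le w\int_\Omega\Bigl(\frac{L|h(x)|}{w}\Bigr)^p\dd x
=L^pw^{1-p}\|h\|_{\LL_p(\Omega)}^p,
\]
so it remains to check \eqref{EQN:Marginals}.

We integrate the three terms of each marginal in Lemma \ref{LEM:Shift}. The atoms at the starting points $x$ contribute the density $h_+$ to the first marginal and $h_-$ to the second. The atoms at the endpoints $x_0+z$ contribute the same density $a|\BB_r|^{-1}\one_{\BB(x_0,r)}$ to both, because $\int h_-=\int h_+=a$. Finally, for $z$ uniform in $\BB_r$ and $t>0$, the point $\gamma_{x,z}(t)$ is uniform in $\BB(\gamma_x(t),rt)$. So the measures $\lambda_{\gamma_{x,z}}$ contribute the density $w\rho$ to both marginals, where
\begin{equation}\label{EQN:Overlap}
\rho(y):=\int_0^1\frac{\bigl|\{x\in\Omega:|y-\gamma_x(t)|<rt\}\bigr|}{|\BB_{rt}|}\dd t
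\le\int_0^1\frac{|\BB(y,Lt)|}{|\BB_{rt}|}\dd t=K.
\end{equation}
The inequality holds because $|y-\gamma_x(t)|<rt$ and $|\gamma_x(t)-x|\le\ell t$ force $|y-x|<Lt$. The marginals of $\pi$ are therefore $(h_\pm+\sigma)\dd x$, with
\[
0\le\sigma=w\rho+\frac{a}{|\BB_r|}\one_{\BB(x_0,r)}\le wK+\frac{w|\Omega|}{|\BB_r|}\le 2wK=m.
\]
This gives \eqref{EQN:Marginals}, and hence \eqref{EQN:Main}. Taking the infimum over $g\in\mc A$, and then the supremum over $f\in\mc F$, gives the last two claims.
\end{proof}

\begin{remark}\label{REM:Connected}
Connectedness is not listed in the definition of a Lipschitz domain in \cite{HK}, but it is implicit in the use of Bogovskii's theorem there, and the result is false without it. Indeed, as in \cite[Proposition 3.3]{HK}, let $\Omega$ consist of two balls of volume $\frac12$ at distance $1$ from each other. Take $f=1$, and let $g$ equal $1+\eps$ on one ball and $1-\eps$ on the other, with $0<\eps<\frac12$. Then $\|f-g\|_{\LL_p(\Omega)}=\eps$ while $\W_p(f\dd x,g\dd x)\ge(\eps/2)^{1/p}$, which rules out a linear bound for $p>1$.
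\end{remark}

\subsection{Extensions}

Two known variants of \eqref{EQN:Main} follow quickly. The first is the estimate of \cite[Theorem 1.2]{GTS}, here on John domains and with an explicit constant. Recall that $\W_\infty$ is the infimum, over couplings, of the essential supremum of $|x-y|$.

\begin{corollary}\label{COR:Infinity}
With $\Omega,L,K$ as in Theorem \ref{THM:Transfer}, any densities $f,g\ge m>0$ with $f-g\in\LL_\infty(\Omega)$ satisfy
\[
\W_\infty(f\dd x,g\dd x)\le\frac{2KL}{m}\|f-g\|_{\LL_\infty(\Omega)}.
\]
\end{corollary}

\begin{proof}
The proof of \eqref{EQN:Main} needs only $h\in\LL_p(\Omega)$, and in both cases its coupling does not depend on $p$. Let $p\to\infty$ in the bound for the $\LL_p$ norm of $|x-y|$ under that coupling.
\end{proof}

The second variant asks for a lower bound on only one density. We obtain it by linear interpolation, as in \cite{Peyre}, using the triangle inequality for $\W_p$.

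\begin{corollary}\label{COR:OneSided}
With the notation of Theorem \ref{THM:Transfer}, let $f,g\in\LL_p(\Omega)$ be densities, and assume only that $f\ge m$ a.e. Then
\[
\W_p(f\dd x,g\dd x)\le\frac{C}{2^{1/p}-1}\|f-g\|_{\LL_p(\Omega)}.
\]
\end{corollary}

\begin{proof}
The densities $g_k:=g+2^{-k}h$ satisfy $g_0=f$ and $g_k\ge2^{-k}m$. For $k\geq1$, \eqref{EQN:Main} with $2^{-k}m$ in place of $m$ gives $\W_p(g_{k-1}\dd x,g_k\dd x)\le2^{-k/p}C\|h\|_{\LL_p(\Omega)}$. Sum over $k$, and note that $\W_p(g_k\dd x,g\dd x)\to0$ by \eqref{EQN:TV}.
\end{proof}

\section{Conclusion}\label{SEC:Conclusion}

The transfer of approximation rates from $\LL_p$ to $\W_p$ follows from the definition of the Wasserstein distance and elementary integration.

\begin{enumerate}
\item \textbf{The transfer theorem (Theorem \ref{THM:Transfer}).} The plan \eqref{EQN:Coupling} proves \cite[Theorem 3.4]{HK} in full, including the factor $m^{-1/p'}$ and the case of John domains. The domain enters the constant only through $d$, $\ell$, and $r$.

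\item \textbf{Extensions (Corollaries \ref{COR:Infinity} and \ref{COR:OneSided}).} The same construction gives the endpoint $p=\infty$. For $p<\infty$, it also shows that the approximating densities need no lower bound.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ADM}
G.~Acosta, R.~G. Dur\'an, and M.~A. Muschietti.
Solutions of the divergence operator on John domains.
\emph{Adv. Math.}, 206:373--401, 2006.

\bibitem{BB}
J.-D. Benamou and Y.~Brenier.
A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem.
\emph{Numer. Math.}, 84:375--393, 2000.

\bibitem{Bogovskii}
M.~E. Bogovskii.
Solution of the first boundary value problem for the equation of continuity of an incompressible medium.
\emph{Dokl. Akad. Nauk SSSR}, 248:1037--1040, 1979.

\bibitem{DS}
P.~Diaconis and D.~Stroock.
Geometric bounds for eigenvalues of Markov chains.
\emph{Ann. Appl. Probab.}, 1:36--61, 1991.

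\bibitem{DMRT}
R.~Dur\'an, M.~A. Muschietti, E.~Russ, and P.~Tchamitchian.
Divergence operator and Poincar\'e inequalities on arbitrary bounded domains.
arXiv:0906.2050.

\bibitem{GTS}
N.~Garc\'ia Trillos and D.~Slep\v cev.
On the rate of convergence of empirical measures in $\infty$-transportation distance.
\emph{Canad. J. Math.}, 67:1358--1383, 2015. arXiv:1407.1157.

\bibitem{GKNR}
Z.~Goldfeld, K.~Kato, S.~Nietert, and G.~Rioux.
Limit distribution theory for smooth $p$-Wasserstein distances.
arXiv:2203.00159.

\bibitem{GT1}
M.~Goldman and D.~Trevisan.
Convergence of asymptotic costs for random Euclidean matching problems.
\emph{Probab. Math. Phys.}, 2, 2021.

\bibitem{GT2}
M.~Goldman and D.~Trevisan.
Optimal transport methods for combinatorial optimization over two random point sets.
arXiv:2209.14615.

\bibitem{HK}
K.~Hamm and V.~Khurana.
Structured approximations of measures.
arXiv:2310.09149.

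\bibitem{Ledoux}
M.~Ledoux.
On optimal matching of Gaussian samples.
\emph{Zap. Nauchn. Sem. POMI}, 457:226--264, 2017.

\bibitem{Liu}
Y.~Liu.
The Poincar\'e inequality and quadratic transportation-variance inequalities.
arXiv:1902.04196.

\bibitem{MS}
O.~Martio and J.~Sarvas.
Injectivity theorems in plane and space.
\emph{Ann. Acad. Sci. Fenn. Ser. A I Math.}, 4:383--401, 1979.

\bibitem{NWB}
J.~Niles-Weed and Q.~Berthet.
Minimax estimation of smooth densities in Wasserstein distance.
\emph{Ann. Statist.}, 50:1519--1540, 2022. arXiv:1902.01778.

\bibitem{Peyre}
R.~Peyre.
Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance.
\emph{ESAIM Control Optim. Calc. Var.}, 24:1489--1501, 2018. arXiv:1104.4631.

\bibitem{Santambrogio}
F.~Santambrogio.
\emph{Optimal Transport for Applied Mathematicians}.
Birkh\"auser, 2015.

\end{thebibliography}

\appendix

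\section{Borel paths in John domains}\label{APP:John}

\begin{lemma}\label{LEM:Borel}
If $\Omega$ has a family of John paths with constants $\ell,r$, then it has a Borel family with constants $2\ell,r/2$.
\end{lemma}

\begin{proof}
Let $(\gamma_\xi)_{\xi\in\Omega}$ be the given family, and put
\[
\eps_\xi:=\min\bigl\{\ell,\tfrac12\dist(\gamma_\xi([0,1]),\Omega^c)\bigr\}>0.
\]
Countably many of the balls $\BB(\xi,\eps_\xi)$ cover $\Omega$. Enumerate them. Given $x\in\Omega$, let $\xi$ be the center of the first one that contains $x$, and set
\[
\widetilde\gamma_x(t):=\gamma_\xi(t)+(1-t)(x-\xi).
\]
This defines a Borel family of $2\ell$-Lipschitz paths with $\widetilde\gamma_x(0)=x$ and $\widetilde\gamma_x(1)=x_0$. Since $|\widetilde\gamma_x(t)-\gamma_\xi(t)|<\eps_\xi$, we have
\[
\dist(\widetilde\gamma_x(t),\Omega^c)\ge\tfrac12\dist(\gamma_\xi(t),\Omega^c)\ge\tfrac12rt.\qedhere
\]
\end{proof}

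\end{document}
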